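\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\uQ}{\underline{\mathfrak{Q}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A short proof of the finite convergence of single cut and multicut SDDP with cut selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guigues and Bandarra showed that multicut Stochastic Dual Dynamic Programming (SDDP), combined with any
cut selection strategy from a class ranging from Level 1 to Limited Memory Level 1, solves a multistage
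stochastic linear program in finitely many iterations with probability one. We give a short self-contained
proof of this theorem. It rests on two facts: a cut is discarded only when a cut never seen before is
computed, and the current policy is optimal as soon as no scenario would change the selected cuts.

The proof does not require the trial points to be finite in number, and it does not study the limit of the
selection made at each of them. It allows ties in the forward pass to be broken differently from one
iteration to the next, and it covers single cut SDDP and a larger class of selection rules.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{pereira} is a sampling-based form of nested decomposition
\cite{birge} for multistage stochastic linear programs; see \cite{review} for a survey. It bounds the
recourse functions from below by maxima of affine functions, or cuts. Its multicut version, which goes back to
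\cite{birgelouveaux,gassmann}, maintains one such maximum for each realization of the data at each stage.
When all cuts are kept, almost sure convergence in finitely many iterations was established in
\cite{philpottguan}; see also \cite{shapiro}, and \cite{girardeau} for asymptotic convergence in the convex case.

To keep the subproblems small, implementations use only part of the cuts. The Level 1 strategy \cite{dematos}
and the Territory algorithm \cite{pfeiffer} retain the cuts that are highest at some trial point, while
Limited Memory Level 1 \cite{guigues} retains only the oldest highest cut at each trial point. The approximations
may then decrease from one iteration to the next, so convergence has to be proved again. For deterministic
problems this was done in \cite{guigues}. For stochastic problems, Guigues and Bandarra \cite{gb} defined a class of
strategies containing Level 1 and Limited Memory Level 1, and called CuSMuDA the multicut algorithm that uses
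a strategy from this class. Their main result \cite[Theorem 1]{gb} is that, almost surely, CuSMuDA reaches an optimal
policy after finitely many iterations. The only proofs that we know of are the one in \cite{gb} and its
preliminary version \cite{gb17}. We give a simpler one, which differs from them as follows.
\begin{itemize}
\item[(A)] To show that the approximations stabilize, \cite{gb} proves three statements in one backward induction:
there are finitely many cuts, there are finitely many trial points, and the cuts selected at each trial point
eventually stop changing. The third is proved by cases, according to whether the lists of tied cuts and the
selectors remain bounded. We need only the first statement, which we prove without reference to the selection strategy.
The other two are replaced by one inclusion: when the cut just computed repeats an earlier one, the selection can only grow.
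\item[(B)] To show optimality, \cite{gb} uses a second backward induction, with an argument by contradiction at each
node of the scenario tree. We sum a single inequality over the stages.
\item[(C)] The shorter argument gives slightly more. The forward pass need not return extreme points or break ties
consistently, and the expected number of iterations with a suboptimal policy is finite. The argument also shows that
convergence does not depend on keeping the highest cuts at past trial points.
\end{itemize}

The ingredients have precedents. The finiteness of the set of cuts is due to Philpott and Guan
\cite[Lemma 1]{philpottguan} and is also used in \cite{gb}. The inclusion in (A) is close to a remark of Guigues
\cite[Section 4.2]{guigues}: for the strategies considered there, the approximation does not decrease if the new cut
does not improve it at any previous trial point. The finite convergence proof of \cite{guigues} nevertheless goes
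through the finiteness of the set of trial points. The sum in (B) is the telescoping argument of
\cite[Lemma 2]{efroni}, brought to SDDP by Lecl\`ere \cite[Lemma 3.2]{leclere}, whose complexity bounds
assume nondecreasing approximations. Bounding the probability of progress from below by that of one scenario is a
standard device, see for instance \cite{lan}. Our contribution is to see that these observations suffice for the
whole theorem. None of these results is used as a black box: we take for granted only linear programming duality and the
fact that a polyhedron has finitely many extreme points.

Sections \ref{sec:problem} and \ref{sec:algo} recall the problem and the algorithm. The proof is in
Section \ref{sec:conv}, and Section \ref{sec:appl} applies it to other selection rules and to single cut SDDP.
We write $\langle x,y\rangle=x^\top y$, $\xi_{1:t}=(\xi_1,\ldots,\xi_t)$, and $|S|$ for the cardinality of a set $S$.

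\section{Problem formulation and assumptions}\label{sec:problem}

We keep the notation of \cite{gb}. Given $x_0$, set $\cQ_{T+1}\equiv 0$ and, for $t=T,\ldots,1$,
\begin{equation}\label{dp}
\fQ_t(x_{t-1},\xi_t)=\inf_{x_t\in X_t(x_{t-1},\xi_t)}\ \langle c_t,x_t\rangle+\cQ_{t+1}(x_t),
\qquad
\cQ_t(x_{t-1})=\E[\fQ_t(x_{t-1},\xi_t)],
\end{equation}
where $\xi_t=(A_t,B_t,b_t,c_t)$, the first stage data $\xi_1$ are deterministic, and
$$
X_t(x_{t-1},\xi_t)=\{x_t\in\mathbb{R}^n:\ A_tx_t+B_tx_{t-1}=b_t,\ x_t\ge 0\}.
$$
The assumptions on the problem are those of \cite{gb}.
\begin{itemize}
\item[(H1)] $\xi_2,\ldots,\xi_T$ are independent, and $\xi_t$ takes finitely many values
$\xi_{tj}=(A_{tj},B_{tj},b_{tj},c_{tj})$, $j=1,\ldots,M_t$, with probabilities $p_{tj}>0$.
\item[(H2)] For $t=1,\ldots,T$, the set $X_t(x_{t-1},\xi_t)$ is nonempty and bounded for all values of $\xi_t$ and all
states $x_{t-1}$ that can be reached from $x_0$ by feasible decisions.
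\end{itemize}
A \emph{scenario} is a value of $\xi_{1:T}$. Each scenario has probability at least
$p_{\min}=\prod_{t=2}^T\min_j p_{tj}>0$.

A \emph{policy} is a family of decisions $x_t=x_t(\xi_{1:t})\in X_t(x_{t-1},\xi_t)$, $t=1,\ldots,T$. As in \cite{gb},
it is \emph{optimal} if $x_t$ attains the infimum in \eqref{dp} at every stage of every scenario. We recall the usual
equivalent condition. By (H1), $\E[\fQ_t(x_{t-1},\xi_t)]=\E[\cQ_t(x_{t-1})]$ for any policy, and therefore
$$
\E\Big[\sum_{t=1}^T\langle c_t,x_t\rangle\Big]-\cQ_1(x_0)
=\sum_{t=1}^T\E\big[\langle c_t,x_t\rangle+\cQ_{t+1}(x_t)-\fQ_t(x_{t-1},\xi_t)\big],
$$
all terms being finite by (H2). The quantities in brackets on the right are nonnegative. Hence the expected cost of a policy is at
least $\cQ_1(x_0)$, with equality if and only if the policy is optimal.

\section{Algorithms}\label{sec:algo}

\subsection{Multicut stochastic decomposition}\label{sec:muda}

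For $t=2,\ldots,T$ and $j=1,\ldots,M_t$, iteration $k\ge1$ computes a cut
$\cC_{tj}^k(x)=\theta_{tj}^k+\langle\beta_{tj}^k,x\rangle$ and selects a nonempty set of indices
$S_{tj}^k\subseteq\{1,\ldots,k\}$. For $k\geq 0$, the approximate recourse functions are
$$
\fQ_t^k(x,\xi_{tj})=\max_{i\in S_{tj}^k}\cC_{tj}^i(x),\qquad
\cQ_t^k(x)=\sum_{j=1}^{M_t}p_{tj}\,\fQ_t^k(x,\xi_{tj}),\qquad \cQ_{T+1}^k\equiv0,
$$
and the approximate problem of stage $t=1,\ldots,T$ is
\begin{equation}\label{approx}
\uQ_t^k(x_{t-1},\xi_t)=\inf_{x_t\in X_t(x_{t-1},\xi_t)}\ \langle c_t,x_t\rangle+\cQ_{t+1}^k(x_t).
\end{equation}

\smallskip
\noindent\textbf{Step 1: Initialization.} Let $\cC_{tj}^0$ be an affine minorant of $\fQ_t(\cdot,\xi_{tj})$,
let $S_{tj}^0=\{0\}$, and let $k=1$.

\smallskip
\noindent\textbf{Step 2: Forward pass.} Draw a scenario $\xi^k=(\xi_1^k,\ldots,\xi_T^k)$, with cost vectors
$c_1^k,\ldots,c_T^k$, and set $x_0^k=x_0$. For $t=1,\ldots,T$, compute a \emph{trial point}
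$x_t^k\in X_t(x_{t-1}^k,\xi_t^k)$ such that
\begin{equation}\label{forward}
\langle c_t^k,x_t^k\rangle+\cQ_{t+1}^{k-1}(x_t^k)=\uQ_t^{k-1}(x_{t-1}^k,\xi_t^k).
\end{equation}

\smallskip
\noindent\textbf{Step 3: Backward pass.} For $t=T,\ldots,2$ and $j=1,\ldots,M_t$, compute an optimal solution
$(\lambda,\mu)$ of the linear programming dual of \eqref{approx} at $(x_{t-1}^k,\xi_{tj})$:
\begin{equation}\label{dual}
\left\{
\begin{array}{l}
\displaystyle\max_{\lambda,\mu}\ \langle\lambda,b_{tj}-B_{tj}x_{t-1}^k\rangle+\sum_{\ell,i}\mu_{i\ell}\,\theta_{t+1,\ell}^i\\[3mm]
\displaystyle A_{tj}^\top\lambda-\sum_{\ell,i}\mu_{i\ell}\,\beta_{t+1,\ell}^i\le c_{tj},\qquad
\sum_{i}\mu_{i\ell}=p_{t+1,\ell}\ \text{ for all }\ell,\qquad \mu\ge0.
\end{array}
\right.
\end{equation}
Here $\ell$ ranges over $\{1,\ldots,M_{t+1}\}$ and $i$ over $S_{t+1,\ell}^k$; for $t=T$ there is no variable $\mu$. Define
\begin{equation}\label{cut}
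\cC_{tj}^k(x)=\langle\lambda,b_{tj}-B_{tj}x\rangle+\sum_{\ell,i}\mu_{i\ell}\,\theta_{t+1,\ell}^i,
\end{equation}
and then select $S_{tj}^k$.

\smallskip
\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 2.

\smallskip
By (H2), all these problems have optimal solutions. Duality gives $\cC_{tj}^k\le\uQ_t^k(\cdot,\xi_{tj})$,
with equality at $x_{t-1}^k$. If the cuts already computed are minorants of the functions they approximate, then
$\cQ_{t+1}^k\le\cQ_{t+1}$, so $\uQ_t^k\le\fQ_t$ and $\cC_{tj}^k$ is a minorant as well. Consequently
\begin{equation}\label{valid}
\uQ_t^k\le\fQ_t\qquad\text{for } t=1,\ldots,T \text{ and } k\ge0.
\end{equation}

When a subproblem has several solutions, the solver may choose one using anything computed earlier in the run, for
instance a previous basis, but it does not see the data sampled for later stages or iterations.\footnote{We treat the solver
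as deterministic. If it is randomized independently of the samples, condition on its random seed.}
So once $\xi^1,\ldots,\xi^{k-1}$ are fixed, the outcome of iteration $k$ is a function of $\xi^k$, and $x_t^k$ is a function
of $\xi_{1:t}^k$. The latter functions form a policy $\pi^k$, the \emph{policy of iteration $k$}.

\subsection{Multicut stochastic decomposition with cut selection}\label{sec:cusmuda}

For $1\le i\le k$, let
$$
I_{tj}^{i,k}=\operatorname*{arg\,max}_{1\le r\le k}\ \cC_{tj}^r(x_{t-1}^i),
$$
viewed as a list in increasing order, and let $I_{tj}^{i,k}(s)$ be its entry of rank $s$. CuSMuDA is specified by
\emph{selectors} $\cS_{tj}(m)\subseteq\{1,\ldots,m\}$, $m\ge1$, which give the ranks to be retained from a list of length $m$:
\begin{equation}\label{select}
S_{tj}^k=\bigcup_{i=1}^k\big\{I_{tj}^{i,k}(s):\ s\in\cS_{tj}(|I_{tj}^{i,k}|)\big\}.
\end{equation}
The selectors are assumed to be nested.
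\begin{itemize}
\item[(H3)] $\cS_{tj}(m)\subseteq\cS_{tj}(m+1)$ for all $t$, $j$, and $m\geq 1$.
\end{itemize}

\begin{example}
Level 1 corresponds to $\cS_{tj}(m)=\{1,\ldots,m\}$ and Limited Memory Level 1 to $\cS_{tj}(m)=\{1\}$.
\end{example}

The algorithm is defined only if $S_{tj}^1\neq\emptyset$, that is, if $\cS_{tj}(1)=\{1\}$. By (H3), no selector is then empty.
Thus $S_{tj}^k$ contains the index of a highest cut at $x_{t-1}^k$, which is at least as high there as $\cC_{tj}^k$.
Averaging over $j$ gives, for $t=2,\ldots,T$ and $k\geq 1$,
\begin{equation}\label{tight}
\cQ_t^k(x_{t-1}^k)\ \ge\ \sum_{j=1}^{M_t}p_{tj}\,\uQ_t^k(x_{t-1}^k,\xi_{tj}).
\end{equation}

\section{Convergence analysis}\label{sec:conv}

The last two assumptions concern the sampling and the solver.
\begin{itemize}
\item[(H4)] $\xi^1,\xi^2,\ldots$ are independent copies of $\xi_{1:T}$.
\item[(H5)] Each solution $(\lambda,\mu)$ computed in Step 3 is an extreme point of the feasible set of \eqref{dual}.
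\end{itemize}
In \cite{gb} extreme points are required in both passes; (H5) is the part of that hypothesis which concerns the backward pass.

Let $\Gamma_{tj}^k=\{\cC_{tj}^i:\ i\in S_{tj}^k\}$. This is a set of affine functions, in which copies of a cut count once.
We call iteration $k$ \emph{idle} if $\Gamma_{tj}^k=\Gamma_{tj}^{k-1}$ for all $t$ and $j$. An idle iteration leaves all
approximations unchanged. We call the cut $\cC_{tj}^k$ \emph{new} if it differs from each of $\cC_{tj}^1,\ldots,\cC_{tj}^{k-1}$.

\begin{lemma}\label{lem}
Under (H1), (H2), (H3), and (H5), there is a constant $K$, depending only on the problem data, such that in every run of
CuSMuDA all but at most $K$ iterations are idle.
\end{lemma}

\begin{proof}
\textbf{a.} \emph{The cuts $\cC_{tj}^k$, $k\ge1$, belong to a finite set $F_t$ that depends only on the data.}
For $t=T$ this holds because the feasible set of \eqref{dual} is one of $M_T$ fixed polyhedra. Suppose that it holds for $t+1$,
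and let $(\lambda,\mu)$ be the extreme point that defines $\cC_{tj}^k$. Two multipliers $\mu_{i\ell}$ and $\mu_{i'\ell}$ attached to
copies of the same cut cannot both be positive, since we could then shift weight between them in either direction and
remain feasible. Deleting the zero components of $\mu$ therefore leaves an extreme point of the constraints of \eqref{dual}
written, for each $\ell$, with a subset of $F_{t+1}$ and no repetitions. It also leaves \eqref{cut} unchanged. There are finitely many
choices of $j$ and of these subsets, and each choice gives finitely many extreme points. Let $F_t$ be the set of the resulting cuts.

\smallskip
\textbf{b.} \emph{If $\cC_{tj}^k$ is not new, then $\Gamma_{tj}^{k-1}\subseteq\Gamma_{tj}^k$.}
A repeated cut does not change the maximum of the cuts at any point. For each $i<k$, the list $I_{tj}^{i,k}$ is thus
$I_{tj}^{i,k-1}$, possibly with $k$ appended. The old entries keep their ranks, and by (H3) the ranks that were retained are
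still retained. Hence $S_{tj}^{k-1}\subseteq S_{tj}^k$.

\smallskip
\textbf{c.} Fix $t$ and $j$. For $k\ge1$ the pair
$$
\big(\,|\{\cC_{tj}^1,\ldots,\cC_{tj}^k\}|,\ |\Gamma_{tj}^k|\,\big)
$$
lies in $\{1,\ldots,|F_t|\}^2$. A new cut increases its first component. Otherwise the first component is unchanged and
\textbf{b} applies. So the pair never decreases in the lexicographic order, and it increases whenever
$\Gamma_{tj}^k\ne\Gamma_{tj}^{k-1}$. Counting $k=1$, such a change occurs at most $|F_t|^2$ times, and we can take
$K=\sum_{t=2}^TM_t|F_t|^2$.
\end{proof}

\begin{theorem}\label{thm}
Under (H1)--(H5), CuSMuDA almost surely reaches an optimal policy in finitely many iterations. More precisely, with
probability one there is an integer $k_0$ such that, for every $k>k_0$,
\begin{itemize}
\item[(i)] $\fQ_t^k=\fQ_t^{k_0}$ and $\cQ_t^k=\cQ_t^{k_0}$ for $t=2,\ldots,T$;
\item[(ii)] the policy $\pi^k$ is optimal and the lower bound $\uQ_1^{k-1}(x_0,\xi_1)$ equals $\cQ_1(x_0)$.
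\end{itemize}
The expected number of iterations $k\ge 1$ at which (ii) fails is at most $K/p_{\min}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem}, (i) holds in every run for all large enough $k_0$.

Fix $k$ and the samples $\xi^1,\ldots,\xi^{k-1}$. This fixes $\pi^k$ and the functions $\cQ_t^{k-1}$, $\uQ_t^{k-1}$.
Let $\E_k$ be the expectation with respect to $\xi^k$, which by (H4) is still distributed as $\xi_{1:T}$.
We claim that \emph{if iteration $k$ is idle for every value of $\xi^k$, then (ii) holds.}

Indeed, in that case we may replace $\cQ_t^k$ and $\uQ_t^k$ in \eqref{tight} by $\cQ_t^{k-1}$ and $\uQ_t^{k-1}$.
Since $x_{t-1}^k$ is independent of $\xi_t^k$, taking expectations and using \eqref{forward} gives, for $t=2,\ldots,T$,
$$
\E_k\big[\cQ_t^{k-1}(x_{t-1}^k)\big]\ \ge\ \E_k\big[\uQ_t^{k-1}(x_{t-1}^k,\xi_t^k)\big]
\ =\ \E_k\big[\langle c_t^k,x_t^k\rangle\big]+\E_k\big[\cQ_{t+1}^{k-1}(x_t^k)\big].
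$$
We sum these inequalities. As $\cQ_{T+1}^{k-1}\equiv0$ and $x_1^k$ does not depend on $\xi^k$, we obtain
$$
\E_k\Big[\sum_{t=1}^T\langle c_t^k,x_t^k\rangle\Big]\ \le\ \langle c_1,x_1^k\rangle+\cQ_2^{k-1}(x_1^k)
\ \overset{\eqref{forward}}{=}\ \uQ_1^{k-1}(x_0,\xi_1)\ \overset{\eqref{valid}}{\le}\ \cQ_1(x_0).
$$
The left-hand side is the expected cost of $\pi^k$, which is at least $\cQ_1(x_0)$. So equality holds throughout,
and the claim follows.

By the claim, whenever the first $k-1$ samples are such that (ii) fails at iteration $k$, some scenario makes this
iteration non-idle, and that scenario is drawn with probability at least $p_{\min}$. With Lemma \ref{lem}, this gives
$$
p_{\min}\sum_{k\ge1}\Prob\big(\text{(ii) fails at iteration }k\big)\ \le\
\sum_{k\ge1}\Prob\big(\text{iteration $k$ is not idle}\big)\ \le\ K.
$$
The number of failures of (ii) thus has expectation at most $K/p_{\min}$, and it is almost surely finite.
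\end{proof}

\begin{remark}\label{rem:ties}
Suppose that the forward pass breaks ties by a fixed rule, so that $x_t^k$ is determined by $t$, $x_{t-1}^k$, $\xi_t^k$, and
the function $\cQ_{t+1}^{k-1}$. By (i) and (ii), all $\pi^k$ with $k>k_0$ are then one and the same optimal policy.
This is the form of the conclusion in \cite{gb}, whose proof uses such a rule implicitly when it identifies the trial points
of late iterations with the decisions of a single policy.

For a general solver the conclusion has to be stated in terms of the policies $\pi^k$. Consider the deterministic problem, put in
standard form with slack variables, in which $x_1\in[0,1]$ has no cost and
$$
\cQ_2(x_1)=\min\{\gamma x_2:\ 0\le x_2\le2,\ x_2\ge2x_1-1\}=\gamma\max(0,2x_1-1),\qquad\gamma\in\{0,1\},
$$
and start from the zero cut. If $\gamma=0$, the solver may alternate forever between $x_1=0$ and $x_1=1$, so $\pi^k$ need not
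become constant. If $\gamma=1$ and the solver always returns $x_1=0$, all cuts are zero. The point $x_1=1$ then solves the final
approximate problem without being optimal.
\end{remark}

\begin{remark}
The constant $K/p_{\min}$ is in general enormous. It bounds the mean number of failures of (ii), not the index of the last one,
and it is not meant as an estimate of practical running time.
\end{remark}

\section{Application to other selection rules and to single cut SDDP}\label{sec:appl}

\subsection{Other selection rules}

Consider any rule that chooses a nonempty set $S_{tj}^k\subseteq\{1,\ldots,k\}$ as a function of what has been computed so far,
subject to the following two conditions.
\begin{itemize}
\item[(S1)] Some cut in $\Gamma_{tj}^k$ is at least as high as $\cC_{tj}^k$ at the current trial point $x_{t-1}^k$.
\item[(S2)] If $\cC_{tj}^k$ is not new, then $\Gamma_{tj}^{k-1}\subseteq\Gamma_{tj}^k$.
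\end{itemize}

\begin{corollary}\label{cor:rules}
Lemma \ref{lem} and Theorem \ref{thm} remain true when \eqref{select} and (H3) are replaced by (S1) and (S2).
\end{corollary}

\begin{proof}
We used \eqref{select} and (H3) only to obtain \eqref{tight}, which follows from (S1), and item \textbf{b} in the proof of
Lemma \ref{lem}, which is (S2).
\end{proof}

\begin{example}
Let $S_{tj}^k=\{k\}$ if $\cC_{tj}^k$ is new and $S_{tj}^k=S_{tj}^{k-1}\cup\{k\}$ otherwise. This rule drops all earlier cuts
each time a new one appears, so it does not preserve the values of the approximations at past trial points. It still satisfies
(S1) and (S2), and Theorem \ref{thm} applies to it.
\end{example}

\subsection{Single cut SDDP}

Single cut SDDP stores only the averages $\cC_t^k=\sum_jp_{tj}\cC_{tj}^k$. It selects one set of indices $S_t^k$ per stage and
uses $\cQ_t^k=\max_{i\in S_t^k}\cC_t^i$. Accordingly, for $t<T$ problem \eqref{dual} has a single block of multipliers
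$\mu_i$, $i\in S_{t+1}^k$, whose sum is one.

\begin{corollary}\label{cor:sddp}
Assume (H1), (H2), (H4), and (H5). Suppose that the cuts $\cC_t^k$ are selected by nested selectors as in
Section \ref{sec:cusmuda} or, more generally, by a rule satisfying (S1) and (S2) with the index $j$ removed. Then the conclusions of
Theorem \ref{thm} hold for single cut SDDP, with (i) referring to the functions $\cQ_t^k$.
\end{corollary}

\begin{proof}
If the cuts $\cC_{t+1}^k$ lie in a finite set, or if $t=T$, item \textbf{a} gives a finite set containing the cuts $\cC_{tj}^k$,
and hence a finite set containing their averages $\cC_t^k$. Items \textbf{b} and \textbf{c} hold with the index $j$ removed, so
Lemma \ref{lem} holds. Next, $\cC_t^k$ is a minorant of $\sum_jp_{tj}\uQ_t^k(\cdot,\xi_{tj})$ with equality at $x_{t-1}^k$,
which gives \eqref{valid} and \eqref{tight} as before. The proof of Theorem \ref{thm} uses no property of the approximations
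other than Lemma \ref{lem}, \eqref{forward}, \eqref{valid}, and \eqref{tight}.
\end{proof}

\section{Conclusion}

The convergence theorem of Guigues and Bandarra follows from a counting argument and a telescoping sum. The count shows
that the selected cuts change a bounded number of times. The sum shows that, as long as the policy is suboptimal, each
iteration changes them with probability at least $p_{\min}$. The same proof covers single cut SDDP and all selection rules
satisfying (S1) and (S2).

We have not addressed the speed of convergence. A natural question is whether the bounds of \cite{leclere}, which are
polynomial in the number of stages, extend to Level 1 and Limited Memory Level 1 cut selection.

\end{document}
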